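\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathsf N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\PPP}{\mathrm{PPP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf\Large Under LWE, polynomial-size transformers cannot optimally learn large low-noise Dirichlet mixtures of regressions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
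\end{center}

\begin{abstract}
Pathak, Sen, Kong and Das showed that a transformer can implement the optimal predictor for a fixed mixture of linear regressions. They asked whether a trained transformer can approximate the optimal predictor when a new mixture is drawn for every prompt. We show that in general it cannot, if learning with errors (LWE) is hard for polynomial-size circuits. The hard distribution is a standard one: $m$ regression vectors uniform on the sphere in $\R^d$, flat Dirichlet weights, isotropic Gaussian covariates and Gaussian noise, with all parameters polynomial in $d$. When the noise level is a small enough inverse polynomial, the Bayes predictor has vanishing excess error after $n\gg md$ examples. Every polynomial-size predictor, however it was trained, is asymptotically no better than predicting zero up to $m^2d^{1/2-\eps}$ single examples, or up to $m^2d^{-\eps}$ batches of any constant size. The gap is polynomial once $m$ exceeds $\sqrt d$ (for batches, $d$) by a polynomial factor. Under the same assumption, low-noise mixtures with Zipf weights have different scaling exponents for efficient and for Bayes-optimal prediction.
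\end{abstract}

\section{Introduction}

A recommendation service sees a few ratings from each of many users, and a federated learner sees a few records from each of many devices. No single source supports a good model. If the sources fall into $m$ subpopulations, however, one can learn the subpopulations from the pooled data. A few examples then suffice to place a new source.

In the basic version of this problem, each subpopulation follows a linear regression in $\R^d$. Kong et al.~\cite{kong} and Jain et al.~\cite{jain} designed algorithms for it. Pathak et al.~\cite{pathak} proposed using a transformer instead. They proved that for each fixed mixture some transformer computes the posterior mean. In their experiments, trained transformers came close to this predictor and were about as sample-efficient as the specialized methods.

Their construction stores the mixture in the weights of the network. They closed by asking about the in-context problem, in which the mixture is drawn from a prior and must be inferred from the input. The optimal predictor is then a high-dimensional integral. There is reason to hope that it can be approximated. It minimizes the pretraining loss, and Gaussian regression mixtures are now known to be learnable in polynomial time from polynomially many samples~\cite{cao}. So the question is: \emph{can an efficient predictor learn a random regression mixture from as little data as the Bayes predictor needs?}

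\paragraph{Our contributions:}
We answer this question negatively under the LWE assumption. Throughout, batches have constant size, and $m$, the number $n$ of batches and the inverse noise level are polynomial in $d$. The upper bounds on the Bayes risk require the noise level to be a small enough inverse polynomial.
\begin{itemize}
\item For flat Dirichlet weights, $n\gg md$ suffices for the Bayes predictor. Efficient predictors have asymptotically trivial error up to $n=m^2d^{1/2-\eps}$ for batches of size one, and up to $n=m^2d^{-\eps}$ for larger batches (Theorem~\ref{thm:main}).
\item For general weights, a component is hidden from efficient algorithms when there are enough lighter components, or enough sources that belong to no component (Theorem~\ref{thm:covered}).
\item For Zipf weights $p_j\propto j^{-\beta}$ with $\beta>1$ and $m\ge n$, the Bayes risk decays with exponent at least $(\beta-1)/\beta$. Efficient predictors have exponent at most $(\beta-1)/(\beta+1)$, up to fixed powers of $d$ (Corollary~\ref{cor:zipf}).
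\item The equal-weight model of~\cite{pathak} has a quadratic gap as well, once a $d^{-\eps}$ fraction of the sources have their own regression vectors (Corollary~\ref{cor:equal}). We do not settle equal weights without such sources.
\end{itemize}
These distributions contain no planted lattice, sparsity or adversarial noise. To our knowledge, they give the first polynomial statistical--computational gap for dense Gaussian regression mixtures that rests on a worst-case assumption.

\paragraph{Related work:}
The closest lower bounds are for statistical query algorithms and concern a single regression with contaminated labels~\cite{dgklp,compton}. Our reduction builds on continuous LWE~\cite{brst,gvv} and on lossy LWE matrices~\cite{gkpv}. Appendix~\ref{sec:related} gives details.

\subsection{Generative model for data}

Let $\mathsf U$ be the uniform distribution on the unit sphere of $\R^d$. Draw $w_1,\dots,w_m$ independently from $\mathsf U$. Given a probability vector $(p_0,\dots,p_m)$, put
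\[
\pi=p_0\,\mathsf U+\sum_{j=1}^m p_j\,\delta_{w_j}.
\]
Unless stated otherwise, $p_0=0$. The \emph{context} $D$ consists of $n$ batches, which are independent given $\pi$. A batch $(X,y)\in\R^{b\times d}\times\R^b$ is generated by
\[
w\sim\pi,\qquad X_{il}\stackrel{\rm i.i.d.}{\sim}\N(0,1),\qquad y\sim\N(Xw,\sigma^2I_b).
\]
One more source $w\sim\pi$ generates $k+1$ examples in the same way. The learner sees $D$ and the \emph{prompt} $P=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$, and predicts $y_{k+1}$. Its risk is its mean squared error in excess of the noise:
\[
\Risk(f)=\E\big(f(D,P)-y_{k+1}\big)^2-\sigma^2=\E\big(f(D,P)-\ip{w}{x_{k+1}}\big)^2 .
\]
Predicting zero has risk $1$. The minimum risk, $\Risk^\star$, is attained by the Bayes predictor $\E[y_{k+1}\mid D,P]$.

One may also regard $D$ as a training set. With equal weights and $b=k+1$, this is the fixed-sample experiment of~\cite{pathak} with the labels divided by $\sqrt d$.

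We let $d\to\infty$ with $b,k\ge1$ fixed, and always assume
\[
n\ge d,\qquad \sigma\le 1,\qquad m,\ n,\ 1/\sigma\le d^{O(1)} .
\]
Constants may depend on $b$, $k$, these exponents and any other fixed parameters. A quantity is \emph{negligible}, written $\negl$, if its absolute value is $d^{-\omega(1)}$. The notation $\widetilde O$ hides powers of $\log d$. We write
\[
\Delta=\sqrt d\quad\text{if } b=1,\qquad\qquad \Delta=1\quad\text{if } b\ge2 .
\]

\subsection{Transformers and efficient predictors}

A procedure is \emph{efficient} if it is computed by randomized circuits of size polynomial in $d$, with real inputs rounded to polynomially many bits. This includes every transformer of polynomial size and precision, even one that generates polynomially many intermediate tokens. Its weights may come from unlimited pretraining on the prior. It also includes running any polynomial-time training algorithm on $D$ and applying the result to $P$.

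\begin{assumption}[LWE]\label{as:lwe}
Fix any $C>0$ and let $s$ be uniform on $\{\pm1\}^r$. Consider polynomially many pairs $(a,\ip as+e \bmod 1)$, each with a fresh uniform $a\in[0,1)^r$ and a fresh $e\sim\N(0,r^{-2C})$. No circuit of size polynomial in $r$ distinguishes these from uniform pairs with non-negligible advantage.
\end{assumption}

This is a convenient form of standard LWE with polynomial modulus. Regev~\cite{regev} showed that LWE modulo a polynomially large prime $Q$, with errors of order the square root of the dimension, is as hard as quantumly approximating the worst-case problem GapSVP within a polynomial factor. Micciancio~\cite{micc} showed that the secret can be taken in $\{\pm1\}^r$, at the price of a factor $O(\log Q)$ in the dimension and $O(\sqrt r)$ in the error.

To reach the form above, add a uniform point of $[0,1)^r$ to $a$, divide the sample by $Q$, and add $\N(0,r^{-2C})$ to the label. This costs $r^{C+O(1)}/Q$ in total variation per sample, and $Q$ may be an arbitrarily large polynomial; see also~\cite{gvv}.

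\section{Hardness}

Our main result separates efficient prediction from Bayes-optimal prediction.

\begin{theorem}\label{thm:main}
Let $(p_1,\dots,p_m)\sim\mathrm{Dirichlet}(1,\dots,1)$, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sigma^{\min(b,k)}\le n^{-4}$, then $\Risk^\star=O(md/n+\sigma)$.
\item[(b)] Under Assumption~\ref{as:lwe}, if $n\le m^2\Delta\, d^{-\eps}$, then every efficient $f$ has $\Risk(f)\ge1-o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:rest}. For example, take $m=d$, $b=k=1$, $n=d^{2.4}$ and $\sigma=n^{-4}$. The Bayes risk tends to $0$, while every efficient predictor has risk at least $1-o(1)$. The noise need not be this small. If $b$ and $k$ are large enough constants, the same separation holds for $m=d^2$, $n=d^{3.9}$ and $\sigma=d^{-0.01}$.

Part (b) follows from a statement about one component of a mixture with fixed weights.

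\begin{definition}
Component $j\in[m]$, with $p_j>0$, is \emph{$\eps$-covered} if one of the following holds.
\begin{enumerate}
\item[(C1)] $np_j^2\le p_0\,\Delta\, d^{-\eps}$.
\item[(C2)] For every $t\in\{d^{1-\eps},2d^{1-\eps},4d^{1-\eps},\dots\}$ with $t<np_j$, the set
\[
J_t=\{i\in[m]: t/2<np_i\le t\}
\]
has at least $t\,d^{\eps}/\Delta$ elements.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:covered}
Suppose Assumption~\ref{as:lwe} holds, and fix $\eps\in(0,1)$. Let component $j$ be $\eps$-covered, and let $P$ be generated from $w_j$. Then every efficiently computed unit vector $v(D,P)$ and every efficient predictor $f$ satisfy
\[
\P\Big(|\ip v{w_j}|>\frac1{\log d}\Big)\le\negl,\qquad
\E\big(f(D,P)-\ip{w_j}{x_{k+1}}\big)^2\ge1-\frac1{\log d}-\negl .
\]
The negligible terms are uniform over the weights and over the covered components.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. We describe its three ideas for $b=1$.

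\emph{A regression component is part of an averaged comb.} LWE samples can be turned into examples that lie near the parallel hyperplanes $y-\ip wx\in\tau^{-1}\Z$. We call this family a comb. Draw a new $\tau\in[\gamma,2\gamma]$ for each example. The central hyperplane stays in place, and the others are smeared into a nearly flat density. The result is a flat background, plus a sharp regression component, minus a bump of width $1/\gamma$.

\emph{The missing bump reveals little.} Suppose that the component has $t$ examples and sits in a smooth background of $tM$ examples. Restoring the bump leaks about $t\gamma/M$ nats about $w$. The LWE secret can have about $\gamma^2$ bits, up to $d$, and it tolerates a leak much smaller than its length. Taking $\gamma\approx\sqrt d$ hides the component when $t\ll M\sqrt d$.

\emph{The mixture supplies its own background.} A low-noise finite mixture has no smooth background, since all its data lie near $m$ hyperplanes. But components with far fewer than $d$ examples are hidden for statistical reasons. We show that hidden components can be blurred without any efficient test noticing. Once blurred, they form a background that hides components twice as heavy. Those are blurred in turn, and after $O(\log d)$ rounds we reach component $j$.

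\section{Consequences for other mixtures}

The statistical side of all our separations is the following bound. It and the two corollaries are proved in Appendix~\ref{sec:rest}.

\begin{proposition}\label{prop:bayes}
If $\sigma^{\min(b,k)}\le n^{-4}$, then there is an (inefficient) predictor, not depending on the weights, whose risk is $O\big(\sigma+p_0+\sum_{j=1}^m\min\{p_j,d/n\}\big)$.
\end{proposition}

\subsection{Efficient predictors follow a different scaling law}

A common account of neural scaling laws assumes that tasks have Zipf frequencies $j^{-\beta}$, and that each is learned after a fixed number of occurrences~\cite{hutter,michaud}. This gives the exponent $(\beta-1)/\beta$. In our model the task identities are unobserved, and that exponent is out of reach for efficient predictors.

\begin{corollary}\label{cor:zipf}
Fix $\beta>1$ and $\eps\in(0,1)$. Let $p_j\propto j^{-\beta}$, $m\ge n$ and $\sigma\le n^{-4}$. Under Assumption~\ref{as:lwe}, for every efficient $f$,
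\[
\Risk^\star=O\Big((n/d)^{-\frac{\beta-1}{\beta}}\Big)
\qquad\text{and}\qquad
\Risk(f)=\Omega\Big((nd^{\eps}/\Delta)^{-\frac{\beta-1}{\beta+1}}\Big).
\]
\end{corollary}

For $n=d^{C}$ with $C>\beta+1$, the two risks therefore differ by a polynomial factor.

\subsection{Equal weights with a few unrelated sources}

\begin{corollary}\label{cor:equal}
Fix $\eps\in(0,1)$. Let $p_0=d^{-\eps}$ and $p_1=\dots=p_m$. Under Assumption~\ref{as:lwe}, if $n\le m^2\Delta\,d^{-2\eps}$, then every efficient $f$ has $\Risk(f)\ge1-o(1)$. If $\sigma^{\min(b,k)}\le n^{-4}$ and $n/(md)\to\infty$, then $\Risk^\star\to0$.
\end{corollary}

The power $p_j^2$ in (C1) is the right one. Take $m=1$ and $p_0=1-p_1$, and use one example $(x_i,y_i)$ from each batch. Then $(np_1)^{-1}\sum_iy_ix_i$ is an unbiased estimate of $w_1$ with mean squared error $O(d/(np_1^2))$.

\section{Discussion}

For a fixed mixture, the optimal predictor is a small circuit~\cite{pathak}. For a large, low-noise Dirichlet mixture that must be inferred from the context, no polynomial-size circuit approximates it over a polynomial range of context lengths, unless LWE is easy. The result is asymptotic. It does not conflict with the experiments of~\cite{pathak}, which use $d=20$ and few components.

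Three questions remain. First, our argument starts from light components or unrelated sources, so it does not apply to exactly equal weights with $p_0=0$. Second, we give no matching efficient algorithm for the Dirichlet or Zipf mixtures, and the true thresholds may be higher. In particular, replacing $\Delta$ by $d$ would extend the gap to $m\ll\sqrt d$. Third, our separations need vanishing noise, and we do not know whether LWE implies one at constant noise.

\appendix
\section{Related Work}\label{sec:related}

Earlier work falls into three groups: (i) algorithms and in-context learning, (ii) lower bounds for regression, and (iii) reductions from lattice problems.

In group (i), the methods of~\cite{kong,jain} combine many small batches with some batches of size about $\sqrt m$. For single examples, Diakonikolas and Kane gave a quasi-polynomial algorithm~\cite{dk20}, and later a polynomial one for constant noise~\cite{dk24}. Cao, Qi and Wang~\cite{cao} removed the dependence on the noise. In view of these results, the question left open was the size of the polynomial. The Bayesian view of in-context learning is developed in~\cite{muller,garg,ahuja,pathak}.

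In group (ii), gaps are known for sparse mixtures, under variants of the planted clique conjecture~\cite{bb} and for low-degree algorithms~\cite{arpino}. Statistical query bounds are known for list-decodable regression, where the outliers are adversarial~\cite{dkpps}. Diakonikolas et al.~\cite{dgklp} proved a statistical query bound of order $\sqrt d/\alpha^2$, up to logarithms, for one regression in which an $\alpha$ fraction of the labels is noiseless and the noise law is chosen adversarially. This has the same form as (C1) for $b=1$. Compton and Schramm~\cite{compton} proved such a bound, at a different threshold, when the contamination is Gaussian. Our lower bounds hold for all polynomial-size circuits, and the data that hide a component can come entirely from other random components.

In group (iii), continuous LWE and its hardness consequences for specially structured Gaussian mixtures are due to~\cite{brst}. The Gaussian lifting and random rotation of binary-secret samples that we use follow~\cite{gvv}. Averaging combs of different spacings appears in the hardness proof for Massart halfspaces~\cite{dkmr}. Replacing the LWE matrix by a noisy low-rank matrix, in order to tolerate leakage, is the method of~\cite{gkpv}. The new steps here are to treat the low frequencies of an ordinary regression component as leakage, and to build a background inductively out of the mixture itself.

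\section{Proof of Theorem~\ref{thm:covered}}\label{sec:proof}

Section~\ref{sec:prelim} splits a component into low and high frequencies and states a masking proposition. Section~\ref{sec:induction} derives the theorem from it. Sections~\ref{sec:mask} and~\ref{sec:lemmas} prove the proposition and its two lemmas.

\subsection{Components that are masked by a background}\label{sec:prelim}

We may assume $\sigma\le1/d$, because a learner can add noise to its labels. Put
\[
L=\log d,\qquad
\ell=\begin{cases}d,&b=1,\\ \lceil d^{\eps/b}\rceil,&b\ge2,\end{cases}
\qquad \gamma=\sqrt\ell\,L,\qquad G=\gamma^bL^2 .
\]
Let $\mu$ be the product of the standard Gaussian law of $X$ and Lebesgue measure in $y$. All densities and intensities of batches are taken with respect to $\mu$. Except with negligible probability, a batch lies in
\[
\cZ=\big\{(X,y):\ \|XX^\top/d-I_b\|_{\rm op}\le d^{-1/3},\ \|y\|\le L\big\},
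\]
and $\mu(\cZ)=\widetilde O(1)$. Let $\phi$ and $\kappa$ be the densities of $\N(0,I_b)$ and $\N(0,\sigma^2I_b)$.

Let $T$ have a fixed smooth density supported in $[1,2]$, and let $O$ be an independent Haar orthogonal $b\times b$ matrix. Set $\tau=\gamma T$, $\mathcal L=\tau^{-1}O\Z^b$ and $\rho=\E\tau^{-b}\ge(2\gamma)^{-b}$. Define $h$ and $g$ on $\R^b$ by
\begin{equation}\label{eq:split}
1+\rho\,h(u)=\E\Big[\tau^{-b}\sum_{v\in\mathcal L}\kappa(u-v)\Big],\qquad g=\kappa-h .
\end{equation}
For $z=(X,y)$, write $\kappa_w(z)=\kappa(y-Xw)$, and define $g_w$ and $h_w$ likewise. A batch from source $w$ thus has density $\kappa_w=g_w+h_w$.

\begin{lemma}\label{lem:kernel}
The following hold uniformly.
\begin{enumerate}
\item[(a)] $\|g\|_\infty=O(\gamma^b)$ and $\|g\|_1=O(1)$.
\item[(b)] Let $\|y\|\le L$. Let $\E'$ average either over Gaussian $X$, with a unit vector $w$ fixed, or over $w\sim\mathsf U$, with $(X,y)\in\cZ$ fixed. Then $\E'g_w$ and $\E'\kappa_w$ both equal $(1+o(1))\phi(y)+\negl$, and $\E'|g_w|\le C\phi(y)+\negl$.
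\item[(c)] If $\|w-w'\|\ge1$, then $\int h_wh_{w'}\,d\mu$, taken over all $(X,y)$, is negligible.
\end{enumerate}
\end{lemma}

For $t>0$, define
\[
M_t=\frac{t\,d^\eps}{2\Delta},\qquad B_t=\{(X,y)\in\cZ: M_t\,\phi(y)\ge G\},\qquad \Phi_t(X,y)=t\,M_t\,\phi(y)\,\1_{B_t}(X,y).
\]
The function $\Phi_t$ is the background that we need in order to hide about $t$ batches. The sets $B_t$ increase with $t$. The quantity $tG/M_t=2\Delta Gd^{-\eps}$ is $\widetilde O(d^{1-\eps})$ if $b=1$, and $o(1)$ if $b\ge2$. In both cases,
\begin{equation}\label{eq:budget}
1+tG/M_t=\widetilde O(\ell^{1-\eps}).
\end{equation}
We only use $t\le d^{O(1)}$. Hence $\phi\ge d^{-O(1)}$ on $B_t$, and there the negligible terms of Lemma~\ref{lem:kernel}(b) can be dropped.

An \emph{intensity} will mean a nonnegative function $\Lambda\le d^{O(1)}$ on $\cZ$ that can be evaluated efficiently from its parameters. The Poisson process $\PPP(\Lambda)$ can then be sampled efficiently by thinning. As usual for continuous LWE, we describe reductions using real numbers. The integrals that we evaluate, such as~\eqref{eq:split}, have fixed dimension. So for any fixed $c$, each reduction can be run in finite precision with total variation error $d^{-c}$, which is all that the proofs require.

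\begin{definition}
Let $w\sim\mathsf U$, and let $\omega$ be independent of $w$ and efficiently samplable. Let $\Lambda$ be an intensity with parameters $(\omega,w)$. We say that $w$ is \emph{masked} in $\Lambda$ if there is an intensity $\Gamma$, depending only on $\omega$, such that one of the following holds for all $(\omega,w)$.
\begin{enumerate}
\item[(M1)] $|\Lambda-\Gamma|\le4d^{1-\eps}\,(|g_w|+\kappa_w)$.
\item[(M2)] For some deterministic $t>0$ and $\lambda\in[0,4t]$,
\[
\Gamma\ge\Phi_t\qquad\text{and}\qquad|\Lambda-\Gamma-\lambda\1_{B_t}h_w|\le4t\,\big(|g_w|+\1_{B_t^c}\,\kappa_w\big).
\]
\end{enumerate}
\end{definition}

Write $[u]$ for the number $u$ clipped to $[-L,L]$.

\begin{proposition}\label{prop:mask}
Suppose Assumption~\ref{as:lwe} holds and $w$ is masked in $\Lambda$. Given $(\omega,w)$, draw $\Pi\sim\PPP(\Lambda)$ and, independently, a prompt $P$ from $w$.
\begin{enumerate}
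\item[(a)] Every efficient unit vector $v(\omega,\Pi,P)$ has $\P(|\ip vw|>1/L)\le\negl$.
\item[(b)] Every efficient $f(\omega,\Pi,P)$ has $\E([f]-[\ip w{x_{k+1}}])^2\ge1-1/L-\negl$.
\item[(c)] For every efficient $F(\omega,\Pi,z)\in[-1,1]$, the quantity $\E\int_\cZ F(\omega,\Pi,z)\,h_w(z)\,d\mu(z)$ is negligible.
\end{enumerate}
\end{proposition}

Circuits are non-uniform, so for each $d$ we may hard-wire the worst choice of the weights, indices and other deterministic parameters. All negligible bounds below are therefore uniform in these choices.

\subsection{Proof of Theorem~\ref{thm:covered}, assuming Proposition~\ref{prop:mask}}\label{sec:induction}

Draw a $\mathrm{Poisson}(2n)$ number of batches, keep those in $\cZ$, and give $n$ of them to the learner in random order. This produces $D$ up to negligible total variation. The retained batches form a Poisson process with intensity
\[
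\Lambda^{\rm data}=2np_0\,\E_{w\sim\mathsf U}\kappa_w+\sum_{i=1}^m\lambda_i\kappa_{w_i},\qquad\lambda_i=2np_i .
\]
Clipping does not increase distances. It thus suffices to prove conclusions (a) and (b) of Proposition~\ref{prop:mask} for $w_j$ and this process. We will use the identity
\begin{equation}\label{eq:id}
\kappa_w-\1_Bh_w=\1_B\,g_w+\1_{B^c}\,\kappa_w .
\end{equation}

\paragraph{Case (C1).}
Let $\omega$ consist of the other regression vectors. Take $t=np_j$, $\lambda=2t$ and $\Gamma=\Lambda^{\rm data}-\lambda_j\kappa_{w_j}$. On $B_t$, Lemma~\ref{lem:kernel}(b) and (C1) give $\Gamma\ge np_0\phi\ge tM_t\phi$. By~\eqref{eq:id}, condition (M2) holds, and the proposition applies.

\paragraph{Case (C2).}
If $np_j\le d^{1-\eps}$, then (M1) holds with the same $\omega$ and $\Gamma$. Otherwise, call the values of $t$ in (C2) \emph{levels}, and let $t_*$ be the largest. Then $np_j\le2t_*$. The sets $J_t$ are disjoint and do not contain $j$. For each level, define
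\[
K_t=\sum_{i\in J_t}\lambda_i\kappa_{w_i},\qquad
V_t=\sum_{i\in J_t}\lambda_i\big(\kappa_{w_i}-\1_{B_t}h_{w_i}\big),\qquad
V_t^+=\max\{V_t,\Phi_t\}.
\]
We will replace $K_t$ by its blurred version $V_t^+$, one level at a time, starting from the lowest.

\emph{Step 1: a blurred level is a background.} We claim that
\begin{equation}\label{eq:floor}
\E\int_\cZ(V_t^+-V_t)\,d\mu\le\negl .
\end{equation}
Off $B_t$ we have $V_t=K_t\ge0=\Phi_t$. Fix $z\in B_t$. Then $V_t(z)=\sum_{i\in J_t}\lambda_ig_{w_i}(z)$ is a sum of independent terms. Since $t<\lambda_i\le2t$, condition (C2) gives $\bar\lambda:=\sum_{i\in J_t}\lambda_i\ge2tM_t$.

By Lemma~\ref{lem:kernel}, each term is $O(t\gamma^b)$ in absolute value, and the sum has mean $(1+o(1))\bar\lambda\phi(y)$ and variance $O(t\gamma^b\bar\lambda\phi(y))$. Bernstein's inequality gives
\[
\P\big(V_t(z)<\bar\lambda\phi(y)/2\big)\le\exp\Big(-\frac{c\,\bar\lambda\phi(y)}{t\gamma^b}\Big)\le e^{-cG/\gamma^b}=e^{-cL^2}.
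\]
We have $\bar\lambda\phi(y)/2\ge\Phi_t(z)$, and all these functions are polynomially bounded. This proves~\eqref{eq:floor}.

\emph{Step 2: blurring cannot be detected.} Suppose that the levels below $t$ have been replaced. For $u\in[0,1]$, let $\Lambda_u$ be the intensity obtained by also replacing $K_t$ by $(1-u)K_t+uV_t^+$. Let $\Pi_u\sim\PPP(\Lambda_u)$.

We first check that $w_i$ is masked in $\Lambda_u$ for each $i\in J_t$. Let $\omega$ consist of all the other regression vectors, including $w_j$. Define $\Gamma$ like $\Lambda_u$, but with the $i$th term deleted from $K_t$ and $V_t$. Taking a maximum with $\Phi_t$ is $1$-Lipschitz, so~\eqref{eq:id} gives
\begin{equation}\label{eq:loo}
|\Lambda_u-\Gamma-(1-u)\lambda_i\kappa_{w_i}|\le u\lambda_i\big(|g_{w_i}|+\1_{B_t^c}\kappa_{w_i}\big).
\end{equation}
At the lowest level, $\lambda_i\le2d^{1-\eps}$ and (M1) holds. At any other level, $\Gamma\ge V_{t/2}^+\ge\Phi_{t/2}$. Since $B_{t/2}\subset B_t$, displays~\eqref{eq:id} and~\eqref{eq:loo} give
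\[
|\Lambda_u-\Gamma-(1-u)\lambda_i\1_{B_{t/2}}h_{w_i}|\le\lambda_i\big(|g_{w_i}|+\1_{B_{t/2}^c}\kappa_{w_i}\big).
\]
As $\lambda_i\le 2t$, this is (M2) with parameters $t/2$ and $\lambda=(1-u)\lambda_i$.

Now let $F(w_j,\Pi)\in[0,1]$ be an efficient test, and write $\nabla_zF=F(w_j,\Pi_u\cup\{z\})-F(w_j,\Pi_u)$. Condition on the regression vectors and differentiate the series that defines the Poisson expectation. This is the perturbation formula of~\cite[Chapter~19]{lp}, and with~\eqref{eq:floor} it gives
\begin{align*}
\frac{d}{du}\E F(w_j,\Pi_u)&=\E\int_\cZ\nabla_zF\cdot(V_t^+-K_t)\,d\mu\\
&=-\sum_{i\in J_t}\lambda_i\,\E\int_\cZ\1_{B_t}\nabla_zF\cdot h_{w_i}\,d\mu+\negl .
\end{align*}
Each expectation in the sum is negligible by Proposition~\ref{prop:mask}(c), and $\sum_i\lambda_i\le2n$. Integrating over $u$ shows that replacing level $t$ changes $\E F$ negligibly. There are $O(L)$ levels, so the same is true of replacing all of them.

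\emph{Step 3: the target is masked.} Let $\Lambda$ be the final intensity, and put $\Gamma=\Lambda-\lambda_j\kappa_{w_j}$. Then $\Gamma$ does not depend on $w_j$, $\Gamma\ge\Phi_{t_*}$, and $\lambda_j\le4t_*$. By~\eqref{eq:id}, condition (M2) holds for $w_j$. Conclusions (a) and (b) therefore hold for $\Lambda$.

Given $(w_j,\Pi)$, an efficient test can generate $P$, run the learner, and output either the indicator in (a) or the clipped loss in (b) divided by $4L^2$. By Step 2, both conclusions hold for $\Lambda^{\rm data}$ as well. \qed

\subsection{Proof of Proposition~\ref{prop:mask}}\label{sec:mask}

The link to LWE is the following sampler.

\begin{lemma}\label{lem:sampler}
Let $0\le\lambda\le d^{O(1)}$, and let $B$ be one of the sets $B_t$. There are $N\le d^{O(1)}$ and an efficient sampler with the following property. Let $U\in\R^{d\times\ell}$ have orthonormal columns, let $s\in\{\pm1\}^\ell$, and put $w=Us/\sqrt\ell$. Let $A$ be uniform on $[0,1)^{N\times\ell}$, and let $e\sim\N(0,\sigma^2I_N)$. On input $(U,A,As+e\bmod1)$, the sampler outputs $\PPP\big((\lambda/\rho)\1_B(1+\rho h_w)\big)$, up to negligible total variation.
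\end{lemma}

In case (M2), put $B=B_t$. In case (M1), put $t=d^{1-\eps}$, $\lambda=0$ and $B=\emptyset$. The sampler is not needed in case (M1), and in that case we read $\ell$ as $d$ throughout this subsection, leaving $\gamma$, $g$ and $h$ unchanged.

Write $w=Us/\sqrt\ell$, where $U$ is a Haar matrix with orthonormal columns and $s$ is an independent uniform point of $\{\pm1\}^\ell$. Then $w\sim\mathsf U$.

\paragraph{Step 1: split off the comb.}
Define
\[
\Xi=\Lambda-(\lambda/\rho)\1_B(1+\rho h_w),\qquad \Xi_0=\Gamma-(\lambda/\rho)\1_B+1 .
\]
The function $\Xi_0$ depends only on $\omega$. On $B$ we have $\Gamma\ge\Phi_t\ge t\gamma^bL^2$, while $\lambda/\rho$ and $4t|g_w|$ are $O(t\gamma^b)$. So for large $d$,
\[
\Xi\ge0,\qquad \Xi_0\ge1+\tfrac12tM_t\phi\,\1_B,\qquad|\Xi-\Xi_0|\le1+4t\big(|g_w|+\1_{B^c}\kappa_w\big).
\]
Up to negligible error, $\Pi$ is therefore the union of $H\sim\PPP(\Xi)$ and the output of the sampler. These two parts are independent given $(\omega,U,s)$.

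We claim that for every $(\omega,w)$,
\begin{equation}\label{eq:info}
\mathcal I:=\int_\cZ\min\Big\{\frac{(\Xi-\Xi_0)^2}{\Xi_0},\,|\Xi-\Xi_0|\Big\}\,d\mu=\widetilde O(\ell^{1-\eps}).
\end{equation}
In case (M1), the second term of the minimum gives $\mathcal I\le\mu(\cZ)+O(t)$.

In case (M2), we integrate first over $X$ and apply Lemma~\ref{lem:kernel}. On $B$ we use the first term and the bound $\E_Xg_w^2\le C\gamma^b\phi(y)$. The contribution is at most
\[
2\mu(\cZ)+64\,t\int_B\frac{g_w^2}{M_t\phi}\,d\mu=\widetilde O(1+t\gamma^b/M_t).
\]
On $\cZ\setminus B$ we use the second term and the bound $\phi(y)<G/M_t$. The contribution is $\widetilde O(1+tG/M_t)$. Now~\eqref{eq:budget} gives~\eqref{eq:info}.

\paragraph{Step 2: the remainder leaks little.}
Put $\theta=\Xi/\Xi_0$. Choose a constant $C\ge1$ with $\theta\le d^C$, and let $\delta=1/(CL)$. The likelihood ratio of $\PPP(\Xi)$ to $\PPP(\Xi_0)$ is $R=e^{-\int(\Xi-\Xi_0)d\mu}\prod_{z\in H}\theta(z)$. Under $\PPP(\Xi)$,
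\[
\E R^\delta=\exp\int_\cZ\big(\theta^{1+\delta}-\theta-\delta(\theta-1)\big)\,\Xi_0\,d\mu .
\]
For $\theta\le2$, the bracket is at most $(\theta-1)^2$, because $\theta^\delta\le1+\delta(\theta-1)$. For $\theta\ge2$, it is at most $2\theta\le4(\theta-1)$, because $\theta^\delta\le3$. Thus $\E R^\delta\le e^{4\mathcal I}$. By Markov's inequality and~\eqref{eq:info},
\[
\P(\log R>\ell/L^3)\le\exp\big(4\mathcal I-\ell/(CL^4)\big)=\negl .
\]

Let $\mathbf Q$ be the law in which $H$ is drawn from $\PPP(\Xi_0)$ instead, and the labels in $P$ are independent standard Gaussians. Under $\mathbf Q$, the secret $s$ is independent of $(\omega,U,H,P)$. Under $\P$, the prompt labels lie in $[-L,L]$ except with negligible probability, and their likelihood ratio is then at most $\sigma^{-k}e^{kL^2/2}\le e^{\ell/L^3}$. So every event $\mathcal E$ determined by $(s,\omega,U,H,P)$ and independent randomness satisfies
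\begin{equation}\label{eq:change}
\P(\mathcal E)\le e^{2\ell/L^3}\,\mathbf Q(\mathcal E)+\negl .
\end{equation}

\paragraph{Step 3: make the comb lossy.}
Fix $c>0$, and let $r=\lceil\sqrt\ell\,\rceil$. Draw $A_0\in[0,1)^{N\times r}$ and $S\in\{\pm1\}^{r\times\ell}$ uniformly. Let $E\in\R^{N\times\ell}$ have independent $\N(0,\alpha^2)$ entries, where $\alpha$ is an inverse power of $r$ with $\alpha\sqrt{N\ell}/\sigma\le d^{-c}$.

Since $r\ge d^{\Omega(1)}$, Assumption~\ref{as:lwe} and a hybrid over columns show that $A_0S+E\bmod1$ is computationally indistinguishable from a uniform matrix $A$. A distinguisher holding $A$ can draw $(\omega,U,s,e,H,P)$ itself and run the sampler. So this substitution has a negligible effect on any efficient test of $(\omega,w,\Pi,P)$, even though the test knows $w$.

After the substitution, the last input of the sampler is $A_0Ss+Es+e\bmod 1$. Replace it by $A_0Ss+e\bmod1$. Because $e$ is Gaussian, this costs at most $\E\|Es\|/\sigma\le d^{-c}$ in total variation. Call the result the \emph{lossy experiment}.

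Each quantity in (a)--(c) is the expectation of an efficient test of $(\omega,w,\Pi,P)$, bounded by a polynomial that does not depend on $c$. For (c), the test samples $z$ from the normalized restriction of $\mu$ to $\cZ$. As $c$ is arbitrary, it suffices to prove (a)--(c) in the lossy experiment.

\paragraph{Step 4: the lossy experiment hides $w$ statistically.}
Let $Y$ collect $\omega,U,H,P,A_0,S,E,e$ and the random coins of the sampler and the learner. Then $\Pi$ is a function of $(Ss,Y)$. Under $\mathbf Q$, the variables $s$ and $Y$ are independent.

Let $v$ be any unit vector computed from $(Ss,Y)$ and independent randomness, efficiently or not. The vector $Ss$ takes at most $(2\ell+1)^r$ values. Substituting each possible value in turn and applying Hoeffding's inequality gives
\[
\mathbf Q\big(|\ip vw|>1/L\big)\le2(2\ell+1)^r\,e^{-\ell/(2L^2)} .
\]
By~\eqref{eq:change},
\begin{equation}\label{eq:overlap}
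\P\big(|\ip vw|>1/L\big)\le\negl .
\end{equation}
This proves (a).

Next, let $w'$ be a fresh draw from the conditional law of $w$ given $(Ss,Y)$. Then~\eqref{eq:overlap} applies with $v=w'$. This conditional law does not depend on the query $x_{k+1}$, so
\[
\E\big([f]-\ip w{x_{k+1}}\big)^2\ge\E\operatorname{tr}\operatorname{Cov}(w\mid Ss,Y)=1-\E\ip w{w'}\ge1-1/L-\negl .
\]
Clipping the standard Gaussian variable $\ip w{x_{k+1}}$ changes the left side negligibly. This proves (b).

Finally, conditioning on $(Ss,Y)$ and applying the Cauchy--Schwarz inequality gives
\[
\Big(\E\int_\cZ Fh_w\,d\mu\Big)^2\le\mu(\cZ)\,\E\big\|\E[h_w\mid Ss,Y]\big\|_{L^2(\mu)}^2=\mu(\cZ)\,\E\int h_wh_{w'}\,d\mu .
\]
The last integral is always at most $\|h\|_2^2\le d^{O(1)}$. By~\eqref{eq:overlap}, $\|w-w'\|\ge1$ except with negligible probability. Lemma~\ref{lem:kernel}(c) now proves (c). \qed

\subsection{Proofs of the lemmas}\label{sec:lemmas}

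\subsubsection{Proof of Lemma~\ref{lem:kernel}}

Consider the measure $\nu=\E[\tau^{-b}\sum_{v\in\mathcal L}\delta_v]$. It equals $\rho\,\delta_0+\psi(\gamma u)\,du$, where $\psi$ does not depend on $\gamma$ and vanishes on $\{\|u\|<1/2\}$. By Poisson summation, the Fourier transform of $\nu$ is $\E\sum_{j\in\Z^b}\delta_{\tau Oj}$. Hence, for $u\neq0$,
\[
\psi(u)=1+\sum_{j\in\Z^b\setminus\{0\}}\chi(\|j\|u),\qquad \chi(u)=\E\, e^{2\pi i\ip{TOe_1}{u}},
\]
where $e_1$ is a coordinate vector. The vector $TOe_1$ has a smooth, compactly supported density, so $\chi$ decays faster than any power. It follows that $|1-\psi(u)|\le C_a(1+\|u\|)^{-a}$ for every $a>0$.

By~\eqref{eq:split}, $g=\rho^{-1}(1-\psi(\gamma\,\cdot))*\kappa$. Since $\sigma\le1/\gamma$, this gives
\begin{equation}\label{eq:decay}
|g(u)|\le C_a'\,\gamma^b(1+\gamma\|u\|)^{-a}\qquad\text{for every } a>0,
\end{equation}
which proves (a).

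Next, $\rho h=\nu*\kappa-1$, so $\widehat h(\xi)=0$ for $\|\xi\|<\gamma$. In particular, $\int g=1$. Plancherel's identity in $y$, followed by averaging over $X$, gives
\[
\int h_wh_{w'}\,d\mu=\int|\widehat h(\xi)|^2e^{-2\pi^2\|\xi\|^2\|w-w'\|^2}d\xi\le\|h\|_2^2\,e^{-2\pi^2\gamma^2\|w-w'\|^2}.
\]
This proves (c).

For (b), the average $\E'g_w$ is the convolution of $g$ with the density of $Xw$, evaluated at $y$. The same holds for $|g|$ and $\kappa$. When $X$ is Gaussian, that density is $\phi$. When $w\sim\mathsf U$, it is
\[
c_d\det(XX^\top)^{-1/2}\big(1-u^\top(XX^\top)^{-1}u\big)_+^{(d-b-2)/2},\qquad c_d=(1+o(1))(d/2\pi)^{b/2}.
\]
In both cases it is bounded by a constant, and it equals $(1+o(1))\phi(y)$ on the ball of radius $\gamma^{-1/2}$ around $y$. Since $\gamma\ge d^{\Omega(1)}$, display~\eqref{eq:decay} and the bound $\sigma\le1/\gamma$ show that $|g|$ and $\kappa$ have negligible mass outside radius $\gamma^{-1/2}$. The claims follow from $\int g=\int\kappa=1$ and $\|g\|_1=O(1)$. \qed

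\subsubsection{Proof of Lemma~\ref{lem:sampler}}

We describe one trial, which uses $b$ fresh rows of the input. Draw $(\tau,O)$, and put $\varsigma=\tau/\sqrt\ell\ge L$. For each row $a$, draw $\tilde a\in a+\Z^\ell$ with probability proportional to the $\N(0,\varsigma^2I_\ell)$ density. By Poisson summation, the sum of this density over any coset of $\Z^\ell$ is $1+O(\ell e^{-2\pi^2L^2})$. So $\tilde a$ is within negligible total variation of $\N(0,\varsigma^2I_\ell)$. Put
\[
x=U\tilde a/\varsigma+(I_d-UU^\top)\zeta,\qquad\zeta\sim\N(0,I_d).
\]
Up to this error, $x$ is standard Gaussian. Moreover, $\tau\ip wx=\ip s{\tilde a}\equiv\ip sa\pmod1$.

Add $\N(0,(\tau^2-1)\sigma^2)$ to the label of the row and divide by $\tau$. This gives $\ip wx+\N(0,\sigma^2)$ modulo $\tau^{-1}\Z$. Stack the $b$ results and multiply on the left by $O$. We obtain a matrix $X$ and the coset $Xw+\sigma\eta+\mathcal L$. Here $X$ and $\eta$ are standard Gaussian, and they are independent of each other and of $(\tau,O)$.

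The coset has at most $(3L\tau)^b$ points $y$ with $\|y\|\le L$. Select each of them with probability $(3L\tau)^{-b}$, and select nothing with the remaining probability. Output $(X,y)$ if it lies in $B$. By~\eqref{eq:split}, the output has sub-probability density $(3L)^{-b}\1_B(1+\rho h_w)$.

Run a Poisson number of trials, with mean $(3L)^b\lambda/\rho$. The outputs form the required process. Polynomially many rows suffice except with negligible probability. \qed

\section{Proofs of the remaining results}\label{sec:rest}

We continue to write $L=\log d$.

\subsection{Proof of Proposition~\ref{prop:bayes}}

Put $q=\min(b,k)$ and $\delta=\sigma Ln^{1/q}$. The hypothesis gives $\delta^2\le\sigma^{3/2}L^2\le\sigma$ for large $d$. Fix a $\sigma$-net of the sphere with at most $(3/\sigma)^d$ points. A net point \emph{fits} a batch if its residuals on the first $q$ examples are all at most $\sigma L$ in absolute value. It is \emph{popular} if it fits at least $n_0=C_0d$ batches, where $C_0$ is a large integer constant.

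Condition on the source vectors of the batches. A net point farther than $\delta$ from all of them fits each batch with probability at most $(\sigma L/\delta)^q=1/n$. It is therefore popular with probability at most $1/n_0!$, and $(3/\sigma)^d/n_0!$ is negligible when $C_0$ is large. Together with Gaussian and binomial tail bounds, this shows that the following hold except with negligible probability.
\begin{itemize}
\item Every popular point is within $\delta$ of a source vector.
\item For each $j$ with $np_j\ge2n_0$, the net point nearest to $w_j$ is popular.
\item Distinct source vectors are at distance at least $1$.
\end{itemize}
Let $\mathcal W$ be a maximal set of popular points with pairwise distances greater than $2\delta$. On the event above, $|\mathcal W|\le n$. The predictor chooses the $v\in\mathcal W$ whose largest absolute residual on the first $q$ prompt examples is smallest, with $v=0$ if $\mathcal W$ is empty. It outputs $\ip v{x_{k+1}}$.

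Suppose that the prompt comes from $w_j$, where $np_j\ge2n_0$. One element of $\mathcal W$ is within $3\delta$ of $w_j$, and its residuals are at most $\delta L$ except with negligible probability. All the other elements are at distance at least $1/2$ from $w_j$. The probability that one of them has all $q$ residuals at most $\delta L$ is at most
\[
n(2\delta L)^q=n^2\sigma^q(2L^2)^q\le1/n .
\]
The risk equals $\E\|v-w\|^2$, so it is at most
\[
9\delta^2+4\Big(p_0+\sum_{j\ge1:\,np_j<2n_0}p_j+\frac1n\Big)+\negl .
\]
This has the stated order, because $p_0+\sum_j\min\{p_j,d/n\}\ge d/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) follows from Proposition~\ref{prop:bayes}.

For (b), write $p_i=\xi_i/\Sigma$, where the $\xi_i$ are independent standard exponential variables and $\Sigma=\sum_i\xi_i$. Since $d\le n\le m^2\Delta$, we have $m\ge d^{1/4}$. Hence $\Sigma\in[0.9m,1.1m]$ except with negligible probability.

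Let $t=2^id^{1-\eps/2}$ with $i\ge0$, and suppose that $x:=tm/n\le\sqrt L$. On the event above, $J_t$ contains every index whose exponential variable lies in $[0.6x,0.9x]$. The number of such indices is binomial. For large $d$, its mean is at least
\[
0.3\,mx\,e^{-\sqrt L}\ \ge\ 0.3\,e^{-\sqrt L}\,t\,d^{\eps}/\Delta\ \ge\ 2t\,d^{\eps/2}/\Delta\ \ge\ 2\sqrt d .
\]
Apply Chernoff's bound and a union bound over the $O(L)$ values of $t$. Except with negligible probability, every component with $p_j\le\sqrt L/m$ is $(\eps/2)$-covered.

The expected total weight of the components with $p_j>\sqrt L/m$ is at most
\[
\frac m{\sqrt L}\,\E\sum_jp_j^2=\frac m{\sqrt L}\cdot\frac2{m+1}\le\frac2{\sqrt L}.
\]
Condition on the weights, apply Theorem~\ref{thm:covered} to each covered component, and average. This gives $\Risk(f)\ge1-O(L^{-1/2})$. \qed

\subsection{Proofs of Corollaries~\ref{cor:zipf} and~\ref{cor:equal}}

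For Zipf weights, $\sum_j\min\{p_j,d/n\}=O((d/n)^{1-1/\beta})$. Proposition~\ref{prop:bayes} then gives the upper bound.

For the lower bound, let $d^{1-\eps}\le t<np_j$, and put $x=(np_1/t)^{1/\beta}$. Then $x>j$ and $2^{1/\beta}x\le n\le m$. The set $J_t$ consists of the integers in $[x,2^{1/\beta}x)$, so $|J_t|\ge cj$ when $j$ is large. Since $t\le nj^{-\beta}$, condition (C2) holds for all
\[
j\ge j_*:=C\,(nd^\eps/\Delta)^{1/(\beta+1)} .
\]
We have $j_*\to\infty$ and $j_*=o(m)$, so these components have total weight $\Omega(j_*^{1-\beta})$. Theorem~\ref{thm:covered} now gives Corollary~\ref{cor:zipf}.

In Corollary~\ref{cor:equal}, every component has $np_j^2\le n/m^2\le p_0\Delta d^{-\eps}$, so it satisfies (C1). The components have total weight $1-d^{-\eps}$. The two claims follow from Theorem~\ref{thm:covered} and Proposition~\ref{prop:bayes}. \qed

\end{document}
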